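# A Short Convergence Proof for the Modified Barzilai–Borwein Gradient Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the global convergence of the modified Barzilai–Borwein gradient method of Zheng and Zheng on strictly convex quadratic functions. It covers every bounded nonnegative sequence of parameters. The same argument yields R-linear convergence with factor $1-1/\kappa$, where $\kappa$ is the condition number of the Hessian. An example shows that no smaller factor holds for all such sequences, and that negative parameters can cause divergence.

**Keywords** Modified BB gradient method · Rayleigh quotient · Global convergence · R-linear convergence

**Mathematics Subject Classification** 65K05 · 90C20 · 90C52

## 1 Introduction

This note concerns gradient methods for minimizing a strictly convex quadratic function. The method of Barzilai and Borwein (BB) [1] takes its stepsize from the Rayleigh quotient of the previous gradient. Motivated by the multi-step secant condition of Ford and Moghrabi [2], Zheng and Zheng [3] replaced this gradient by a combination $g_k-\gamma_k g_{k-1}$ of two consecutive gradients. Their main theorem states that the resulting modified BB (MBB) method converges globally when the parameters $\gamma_k$ are positive and bounded.

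For the BB method, Raydan [4] proved global convergence by induction over the eigencomponents, and Dai and Liao [5] proved R-linear convergence. Li and Sun [6] shortened the induction by carrying a geometric bound through it, and obtained the factor $1-1/\kappa$. Related analyses of wider classes of stepsizes appear in [7–9]. Recently, Yang and Yuan determined the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ for the BB method [10] and gave two more proofs of R-linear convergence [11,12]. Their results allow a fixed positive weight on each eigencomponent in the Rayleigh quotient. In the MBB method the weights change with $k$ and can vanish, so a large component of the gradient may be invisible to the stepsize.

The only earlier argument for the MBB theorem that we know is the one in [3]. It follows [4], with a lemma on lower limits proved by contradiction and then an analysis of excursions above a level $\epsilon$. It does not account for the cancellation just described (see Sect. 4). We give a direct proof that needs no lower limits, no $\epsilon$-thresholds and no quoted convergence results. The form of the induction is due to Raydan [4] and Li and Sun [6]. The new ingredient is that a step which fails to contract a component is always compensated for by the step taken two iterations later.

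Section 2 recalls the method, and Sect. 3 contains the whole proof. Section 4 gives an example concerning the rate and the hypotheses, and Sect. 5 concludes.

## 2 Modified BB Gradient Method

Let $A\in\mathbb{R}^{n\times n}$ be symmetric and positive definite, with eigenvalues $0<\lambda_1\le\cdots\le\lambda_n$, and let $b\in\mathbb{R}^n$. The problem

$$\min f(x)=\tfrac12 x^TAx-b^Tx \tag{1}$$

has the unique solution $x_*=A^{-1}b$. Write $g_k=A(x_k-x_*)$ for the gradient at $x_k$. Starting from any $x_0$ and any $\alpha_0,\alpha_1>0$, the MBB method [3] computes

$$x_{k+1}=x_k-\alpha_k^{-1}g_k\qquad(k\ge0), \tag{2}$$

where

$$\alpha_{k+1}=\frac{\hat r_k^TA\hat r_k}{\hat r_k^T\hat r_k},\qquad \hat r_k=g_k-\gamma_kg_{k-1}\qquad(k\ge1). \tag{3}$$

It stops if $g_k=0$. The parameters may depend on the iterates in any way. We assume only that, for some constant $\Gamma$,

$$0\le\gamma_k\le\Gamma\qquad(k\ge1). \tag{4}$$

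This includes all bounded positive parameters, as in [3], and also the BB method, for which $\gamma_k=0$.

If $\hat r_k=0$, the quotient in (3) is undefined, and we allow any $\alpha_{k+1}\in[\lambda_1,\lambda_n]$. In every case,

$$\lambda_1\le\alpha_{k+1}\le\lambda_n\quad\text{and}\quad \hat r_k^T(\alpha_{k+1}I-A)\hat r_k=0\qquad(k\ge1). \tag{5}$$

## 3 Convergence Analysis

Throughout this section (4) holds, and $\|\cdot\|$ denotes the Euclidean norm. Put

$$c=1-\lambda_1/\lambda_n,\qquad L=\lambda_n/\lambda_1+\Gamma .$$

If $c=0$, then $A=\alpha_2I$ and the method stops. We therefore suppose that $c>0$ and that the method does not stop. After discarding the first two iterations and renumbering, we have $\alpha_k\in[\lambda_1,\lambda_n]$ for all $k\ge0$. After an orthogonal change of variables, $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$. The $i$-th coordinate of a vector $v$ is written $v^{(i)}$.

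By (2) and (3),

$$g_{k+1}=M_kg_k,\quad \hat r_{k+1}=N_kg_k,\qquad\text{where}\quad M_k=I-\alpha_k^{-1}A,\quad N_k=M_k-\gamma_{k+1}I. \tag{6}$$

These matrices are diagonal, so they commute. The numbers $\|M_k\|$, $\|N_k\|$ and $\alpha_j/\alpha_k$ are all at most $L$.

The theorem rests on two lemmas. The first uses the classical fact that the Rayleigh quotient of $w$ minimizes $\|\mu w-Aw\|$ over $\mu$.

**Lemma 3.1** *For all $k\ge2$, we have $\|M_{k+2}\hat r_{k+1}\|\le L^4\|\hat r_{k-1}\|$.*

*Proof* Let $w=\hat r_{k+1}$. By (5), the vector $\alpha_{k+2}M_{k+2}w=\alpha_{k+2}w-Aw$ is orthogonal to $w$. The vector $\alpha_{k-2}N_{k-2}w$ differs from it by a multiple of $w$, and so is at least as long. Since $w=N_kM_{k-1}M_{k-2}\,g_{k-2}$ and $N_{k-2}\,g_{k-2}=\hat r_{k-1}$, we obtain

$$\|M_{k+2}w\|\le L\|N_{k-2}w\|=L\|N_kM_{k-1}M_{k-2}\,\hat r_{k-1}\|\le L^4\|\hat r_{k-1}\|.\qquad\square$$

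The second lemma says that three iterations after a step which is too long for coordinate $p$, this coordinate is controlled by the lower ones.

**Lemma 3.2** *Let $1\le p\le n$, and let $P$ be the orthogonal projection onto the first $p-1$ coordinates ($P=0$ if $p=1$). If $k\ge2$ and $\lambda_p>(1+c)\alpha_k$, then*

$$|g_{k+3}^{(p)}|\le L^6\sqrt{1+1/c}\;\|Pg_{k-2}\|.$$

*Proof* Put $t_j=1-\lambda_p/\alpha_j$ and $u=\hat r_{k-1}$. Since $t_k<0\le\gamma_{k+1}$, there is no cancellation in coordinate $p$ of $\hat r_{k+1}$:

$$|\hat r_{k+1}^{(p)}|=|t_k-\gamma_{k+1}|\,|g_k^{(p)}|\ge|t_k|\,|g_k^{(p)}|=|g_{k+1}^{(p)}|.$$

Hence, by Lemma 3.1,

$$|g_{k+3}^{(p)}|=|t_{k+1}t_{k+2}\,g_{k+1}^{(p)}|\le L\,|t_{k+2}\,\hat r_{k+1}^{(p)}|\le L\|M_{k+2}\hat r_{k+1}\|\le L^5\|u\|. \tag{7}$$

On the other hand, (5) gives

$$\alpha_k\|u\|^2=u^TAu\ge\lambda_p\|u-Pu\|^2\ge(1+c)\alpha_k\left(\|u\|^2-\|Pu\|^2\right).$$

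Thus $\|u\|\le\sqrt{1+1/c}\,\|Pu\|$. As $\|Pu\|=\|N_{k-2}Pg_{k-2}\|\le L\|Pg_{k-2}\|$, the claim follows from (7). $\square$

We can now prove Theorem 3.1 of [3], together with a rate.

**Theorem 3.1** *Let $\{x_k\}$ be generated by the MBB method for the strictly convex quadratic problem (1), with parameters satisfying (4). Then either $x_k=x_*$ for some $k$, or there is a constant $C$, independent of $k$, such that*

$$\|x_k-x_*\|\le C\,(1-\lambda_1/\lambda_n)^k\qquad\text{for all }k.$$

*In particular, the method either terminates at $x_*$ or converges to $x_*$.*

*Proof* Since $x_k-x_*=A^{-1}g_k$, it is enough to show that $g_k^{(p)}=O(c^k)$ for $p=1,\ldots,n$. We use induction on $p$. Assume that $\|Pg_k\|=O(c^k)$, with $P$ as in Lemma 3.2; this is trivial for $p=1$. Put $a_k=|g_k^{(p)}|/c^k$.

If $\lambda_p\le(1+c)\alpha_k$, then $-c\le1-\lambda_p/\alpha_k\le c$, so $a_{k+1}\le a_k$. For all other $k\ge2$, Lemma 3.2 and the induction hypothesis bound $a_{k+3}$ by a constant. Hence there is $B\ge a_2$ such that, for every $k\ge2$,

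$$a_{k+1}\le a_k\qquad\text{or}\qquad a_{k+3}\le B. \tag{8}$$

Given $m\ge2$, let $j$ be the largest index in $[2,m]$ with $a_j\le B$. For $j\le k\le m-3$, the second alternative in (8) is excluded, so $a_{k+1}\le a_k$. Thus, on the way from $a_j$ to $a_m$, only the last two steps can be increases, each by a factor of at most $L/c$. Therefore $a_m\le(L/c)^2B$ for all $m\ge2$, which completes the induction. $\square$

## 4 An Example

This section is not needed for the proof. It shows that suitable parameters make the MBB stepsize constant.

Let $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and $\lambda_1<\alpha<\lambda_n$. We use vectors supported on the first and last coordinates, and display only these two. Put

$$\sigma=1-\frac{\lambda_1}{\alpha},\qquad \tau=\frac{\lambda_n}{\alpha}-1,\qquad \xi=\sqrt{\lambda_n-\alpha},\qquad \eta=\sqrt{\alpha-\lambda_1}.$$

Both vectors $(\xi,\pm\eta)^T$ have Rayleigh quotient $\alpha$. Take $g_0=(\xi,\eta)^T$ and $\alpha_0=\alpha_1=\alpha$, so that the method starts with a steepest descent step and a BB step. Choose

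$$\gamma_k=\frac{\sigma^k-\tau^k}{\sigma^{k-1}+\tau^{k-1}}\in(-\tau,\sigma)\qquad(k\ge1).$$

If $\alpha_0=\cdots=\alpha_k=\alpha$, then (6) gives

$$g_k=\begin{pmatrix}\sigma^k\xi\\(-\tau)^k\eta\end{pmatrix},\qquad \hat r_k=\frac{(\sigma+\tau)(\sigma\tau)^{k-1}}{\sigma^{k-1}+\tau^{k-1}}\begin{pmatrix}\xi\\(-1)^k\eta\end{pmatrix}, \tag{9}$$

and so $\alpha_{k+1}=\alpha$. By induction, (9) holds for all $k\ge1$. This has three consequences.

*The factor is sharp.* If $\alpha>(\lambda_1+\lambda_n)/2$, then $\sigma>\tau$. Hence $0<\gamma_k<1$ and $\|g_k\|^{1/k}\to\sigma$. Since $\sigma\to1-\lambda_1/\lambda_n$ as $\alpha\to\lambda_n$, no smaller factor in Theorem 3.1 is valid for all sequences satisfying (4). Particular sequences can do better, as $\gamma_k=0$ does [10].

*The sign condition cannot be dropped.* If $\lambda_1<\alpha<\lambda_n/2$, then $\tau>1>\sigma$. The parameters are bounded and negative, and $\|g_k\|\to\infty$.

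*Cancellation does occur.* When $\sigma>\tau$, we have $\hat r_k^{(1)}/g_k^{(1)}\to0$, although the parameters are positive and bounded. A bound on a component of $\hat r_k$ therefore gives no comparable bound on that component of $g_k$. The proof of Theorem 3.1 in [3] makes such a passage: in the notation used there, a bound on $\hat d_p^{k_0-1}$ is applied to $d_p^{k_0-1}$. Lemma 3.2 above avoids this by comparing the two components only after a long step, when $\gamma_{k+1}\ge0$ rules out cancellation.

## 5 Conclusions

For strictly convex quadratics and bounded nonnegative parameters, the convergence theorem of Zheng and Zheng reduces to the alternative (8). At each iteration, an eigencomponent either contracts or is controlled by the lower components three iterations later. The proof uses only the orthogonality relation (5), the commutativity of diagonal matrices and condition (4). It also gives the R-linear factor $1-\lambda_1/\lambda_n$, which is the best possible over this class of parameters.
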